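# Translating Nested Logic Programs and Propositional Theories without Creating Head Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

By labelling subformulas, nested logic programs can be translated into disjunctive logic programs in a polynomial, strongly faithful, and modular way. However, the labels create positive cycles and head cycles, even if the input has no recursion. We determine how much of this is unavoidable. We give a strongly faithful and modular translation of quadratic size, defined for all finite propositional theories, whose output is head-cycle free exactly if its input is. In the worst case, a strongly faithful translation of an acyclic nested program needs quadratic size to be head-cycle free, and exponential size to be acyclic. Both bounds are unconditional and allow any number of new atoms. If plain faithfulness suffices, acyclicity too can be preserved modularly at quadratic cost. We also characterise, by their here-and-there models, the theories which possess a strongly faithful head-cycle free translation.

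## 1 Introduction

Pearce, Sarsakov, Schaub, Tompits, and Woltran [16] gave a translation $\sigma$ of nested logic programs [13] into disjunctive logic programs. It is polynomial and modular. It is also *strongly faithful*: the answer sets can still be recovered after arbitrary rules over the original alphabet have been added. The translation names each subformula by a label. For a disjunction $\phi=\phi_1\vee\phi_2$, the label is defined by

$$L_{\phi_1}\vee L_{\phi_2}\leftarrow L_\phi,\qquad L_\phi\leftarrow L_{\phi_1},\qquad L_\phi\leftarrow L_{\phi_2}.$$

These rules contain a *head cycle*, since two atoms of one head depend positively on each other. This matters to a solver. Existence of answer sets is in NP for head-cycle free programs [3], but $\Sigma_2^P$-complete in general [6]. Thus $\sigma$ moves even the fact $p\vee q$ out of the easier class. Defining each label in one direction only would remove the cycle, but an example at the end of [16] shows that this produces wrong answer sets.

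In this paper, we ask whether a small, strongly faithful translation *must* create cycles. The answer differs for head cycles and for positive cycles. Head cycles can be avoided: we construct a translation $\tau$ with the following properties.

- $\tau$ maps finite propositional theories, and in particular nested programs, into disjunctive programs;
- $\tau$ is strongly faithful and modular;
- $\tau(\Gamma)$ is computable in polynomial time and has at most quadratic size; and
- for every theory $K$ over the original alphabet, $\tau(\Gamma)\cup K$ is head-cycle free iff $\Gamma\cup K$ is.

The quadratic size is optimal, and positive cycles cannot be avoided at polynomial cost. For acyclic nested programs of size $s$, the smallest strongly faithful translation, modular or not, has the following worst-case size.

| Target class | Size |
|---|---|
| disjunctive programs | $O(s)$, by [16] |
| head-cycle free disjunctive programs | $\Theta(s^2)$ |
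| acyclic disjunctive programs | $2^{\Theta(s)}$ |

The last line is the price of *strong* faithfulness. We give a faithful and modular variant of $\tau$, again quadratic and defined for all theories, which preserves acyclicity. We also determine which theories have a strongly faithful head-cycle free translation of any size. The three rules displayed above have none, so $\sigma$ cannot be repaired by re-encoding its definitions one at a time.

The closest earlier work is that of Linke, Tompits, and Woltran [14]. They introduced acyclic and head-cycle free nested programs and rewrote the latter into normal programs in polynomial time. Their rewriting presupposes head-cycle free input, and no rewriting into normal programs is strongly faithful, even for $p\vee q$ (see Section 6.1). Cabalar, Pearce, and Valverde [4] extended the labelling method to arbitrary theories, retaining the cyclic definitions. Alviano, Faber, and Gebser [2] translate aggregates by means of the saturation technique of [6]. They limit the disjunctions this introduces by inspecting the components of the whole program, at the expense of modularity. Our auxiliary disjunctive rules have the same shape as those in [2, 4]; the new point is how they are attached to the original atoms. We are not aware of an earlier strongly faithful, polynomial translation preserving head-cycle freeness, or of earlier lower bounds for this task.

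## 2 Preliminaries

### 2.1 Equilibrium Logic and Logic Programs

Formulas over an alphabet $A$ are built from atoms, $\top$, and $\bot$ using $\wedge$, $\vee$, and $\to$. We write $\neg\phi$ for $\phi\to\bot$. A *theory* is a finite set of formulas. Its *size* is the number of occurrences of atoms, constants, and connectives. Classical interpretations are sets of atoms, and "model" on its own means classical model.

An *HT-interpretation* is a pair $\langle H,T\rangle$ of sets of atoms with $H\subseteq T$. It satisfies an atom $p$ iff $p\in H$. Constants, $\wedge$, and $\vee$ are treated as usual. It satisfies $\phi\to\psi$ iff $T\models\phi\to\psi$ and, moreover, $\langle H,T\rangle\not\models\phi$ or $\langle H,T\rangle\models\psi$. Consequently, $\langle H,T\rangle\models\phi$ implies $T\models\phi$, and $\langle H,T\rangle\models\neg\phi$ iff $T\not\models\phi$. We call the atoms in $T\setminus H$ *lost*, and write $\equiv$ for having the same HT-models.

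For a model $T$ of $\Gamma$, the family of *unfounded sets* is

$$\mathcal U_\Gamma(T)=\{X\subseteq T\mid\langle T\setminus X,T\rangle\models\Gamma\}.$$

The model $T$ is an *answer set* iff $\mathcal U_\Gamma(T)=\{\emptyset\}$. For programs, this agrees with the definition by reducts [12, 15].

A rule $\psi\leftarrow\phi$ is the formula $\phi\to\psi$. In a *nested program*, heads and bodies contain no implications other than negations. In a *disjunctive program*, heads are disjunctions of atoms ($\bot$ if empty), and bodies are conjunctions of atoms, negated atoms, and constants.

### 2.2 Dependencies

An occurrence in a formula is *positive* if it lies in an even number of antecedents, *negative* otherwise, and *strictly positive* if it lies in none. By $\mathit{pos}(\phi)$ and $\mathit{neg}(\phi)$ we denote the sets of atoms having a positive, respectively negative, occurrence in $\phi$ outside the scope of $\neg$.

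The following laws hold for $\circ\in\{\wedge,\vee\}$:

$$\beta\to(\chi\circ\psi)\equiv(\beta\to\chi)\circ(\beta\to\psi),\qquad \beta\to(\chi\to\psi)\equiv(\beta\wedge\chi)\to\psi.$$

Applying them from the top down to $\top\to\phi$ yields an HT-equivalent formula, the *skeleton* of $\phi$. It is a tree of conjunctions and disjunctions whose leaves, called *cells*, have the form $\beta\to h$. Here, $h$ is a strictly positive occurrence of an atom or constant in $\phi$, and $\beta$ collects the antecedents above it.

The *dependency graph* of $\Gamma$ has an edge from $p$ to $x$ whenever some formula of $\Gamma$ has a cell $\beta\to p$ with $x\in\mathit{pos}(\beta)$. This is the graph of [9], called $G^{pnn}$ in [8]. Its strongly connected components are simply called *components*. Distinct atoms $p,q$ are *rivals* if, in some formula of $\Gamma$,

1. cells with consequents $p$ and $q$ lie in different disjuncts of a disjunction of the skeleton; or
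2. there is a cell $\beta\to p$ with $q\in\mathit{neg}(\beta)$, or vice versa.

A theory is *acyclic* if its graph has no cycle, and *head-cycle free* (HCF) if no two rivals lie in one component. For disjunctive programs, these are the usual notions. For nested programs, Case 2 does not arise, and we follow [14]. Case 2 accounts for disjunctions hidden in implications, as in

$$p\vee q\equiv((q\to p)\to p)\wedge((p\to q)\to q).\tag{$*$}$$

## 3 Faithful Translations

We use the notions of [16], with theories as input.

**Definition 1.** Let $\Gamma$ be a theory over $A$. A program $P$ is a *strongly faithful translation* of $\Gamma$ if, for every nested program $K$ over $A$, the answer sets of $\Gamma\cup K$ are exactly the sets $M\cap A$ where $M$ is an answer set of $P\cup K$. It is *faithful* if this holds for $K=\emptyset$.

A function $\rho$ is *modular* if $\rho(\Gamma\cup\Gamma')=\rho(\Gamma)\cup\rho(\Gamma')$. It is *PSM* (respectively, *PFM*) if it is computable in polynomial time, is modular, and yields strongly faithful (respectively, faithful) translations.

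Our constructions pass through an intermediate format. A *condition* is built by $\wedge$ and $\vee$ from atoms, constants, and negations $\neg\chi$ of arbitrary formulas. A *pre-program* is a finite set of rules whose heads are disjunctions of atoms and whose bodies are conditions. Its *weight* is the total size of its heads plus the number of distinct subformulas of its bodies.

We first give a sufficient criterion for strong faithfulness.

**Lemma 1.** *Let $\Gamma$ be a theory over $A$, let $P$ be a pre-program in which only formulas over $A$ are negated, and let $T\subseteq A$. Suppose that*

*(i) the restriction to $A$ of each HT-model of $P$ is an HT-model of $\Gamma$.*

*If $T\models\Gamma$, suppose also that there is a set $T^+$ with $T^+\cap A=T$ such that*

*(ii) each HT-model $\langle H,T\rangle$ of $\Gamma$ is the restriction of an HT-model $\langle N,T^+\rangle$ of $P$; and*

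*(iii) each model $M$ of $P$ with $M\cap A=T$ includes $T^+$.*

*Then, for every theory $K$ over $A$, $T$ is an answer set of $\Gamma\cup K$ iff $P\cup K$ has an answer set $M$ with $M\cap A=T$. In that case, $M=T^+$.*

*Proof.* If $N\subseteq M$ agree on $A$, they agree on all negated formulas of $P$. Hence $\langle N,M\rangle\models P\cup K$ iff both $N$ and $M$ are models of $P\cup K$.

Let $T$ be an answer set of $\Gamma\cup K$. By (ii), $T^+\models P\cup K$. If $\langle N,T^+\rangle\models P\cup K$, then $N\cap A=T$ by (i). So $N\models P$, and $N=T^+$ by (iii).

Conversely, let $M$ be an answer set of $P\cup K$ with $M\cap A=T$. By (i), $T\models\Gamma\cup K$. By (ii) and (iii), $\langle T^+,M\rangle$ is an HT-model of $P\cup K$, so $M=T^+$. By (ii), an HT-model $\langle H,T\rangle$ of $\Gamma\cup K$ with $H\ne T$ would contradict the minimality of $M$. ∎

Bodies cause no difficulty, because the one-directional definitions of Plaisted and Greenbaum [17] are correct for them.

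**Lemma 2.** *There is a PSM-function $\lambda$ from pre-programs to disjunctive programs such that the size of $\lambda(P)$ is linear in the weight of $P$. For every theory $K$ over the input alphabet, the answer sets of $\lambda(P)\cup K$ correspond one-to-one, by restriction, to those of $P\cup K$. Moreover, $\lambda(P)\cup K$ is acyclic (respectively, HCF) iff $P\cup K$ is.*

*Proof.* By recursion on $\chi$, rewrite both $\neg\chi$ and $\neg\neg\chi$ as $\wedge,\vee$-combinations of constants and formulas $\neg x$, $\neg\neg x$ with $x$ an atom. This uses De Morgan's laws, the distribution of $\neg\neg$ over $\wedge$ and $\vee$, and

$$\neg(\chi\to\psi)\equiv\neg\neg\chi\wedge\neg\psi,\qquad\neg\neg(\chi\to\psi)\equiv\neg\chi\vee\neg\neg\psi.$$

The weight grows by at most a constant factor.

Next, take a new atom $L_\chi$ for each conjunction or disjunction $\chi$ in a body, and let $L_\chi$ be $\chi$ itself for the remaining subformulas. Add $L_{\chi\wedge\psi}\leftarrow L_\chi\wedge L_\psi$ for conjunctions, and $L_{\chi\vee\psi}\leftarrow L_\chi$ and $L_{\chi\vee\psi}\leftarrow L_\psi$ for disjunctions. Replace each original body by its label. The new rules entail $\chi\to L_\chi$, and they hold if each label is interpreted as the formula it names. Hence Lemma 1 applies.

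Finally, replace each $\neg\neg x$ by $\neg\bar x$, with $\bar x$ new, and add $\bar x\leftarrow\neg x$. In any context $K$, an answer set $M$ contains $\bar x$ iff $x\notin M$. For $M$ of this form, $\langle N,M\rangle$ satisfies the new program iff $N$ contains all atoms $\bar x\in M$ and $\langle N,M\rangle$ satisfies the previous program. So the answer sets correspond one-to-one.

The new atoms occur in no head with two or more atoms, and form no cycle among themselves. The edges of $P$ correspond exactly to the paths between old atoms whose inner vertices are new. This proves the last claim. ∎

We also need conditions which evaluate a formula in an HT-interpretation. Given conditions $t(x)$ and $f(x)$ for the atoms $x\in A$, we extend $t$ and $f$ to all formulas over $A$ as follows.

| $\phi$ | $t(\phi)$ | $f(\phi)$ |
|---|---|---|
| $\top$ | $\top$ | $\bot$ |
| $\bot$ | $\bot$ | $\top$ |
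| $\neg\chi$ | $\neg\chi$ | $\neg\neg\chi$ |
| $\chi\wedge\psi$ | $t(\chi)\wedge t(\psi)$ | $f(\chi)\vee f(\psi)$ |
| $\chi\vee\psi$ | $t(\chi)\vee t(\psi)$ | $f(\chi)\wedge f(\psi)$ |
| $\chi\to\psi$, $\psi\ne\bot$ | $\neg\neg\phi\wedge(f(\chi)\vee t(\psi))$ | $\neg\phi\vee(t(\chi)\wedge f(\psi))$ |

Thus $t(\phi)$ *uses* $t(x)$ exactly for $x\in\mathit{pos}(\phi)$, and $f(x)$ exactly for $x\in\mathit{neg}(\phi)$. For $f(\phi)$, the roles are exchanged.

Fix $J=\langle N,M\rangle$, let $T=M\cap A$, and let $H$ be any subset of $T$. We call $t(\phi)$ *complete* for $H$ if $\langle H,T\rangle\models\phi$ implies $J\models t(\phi)$. We call $f(\phi)$ complete for $H$ if $\langle H,T\rangle\not\models\phi$ implies $J\models f(\phi)$. Either is *exact* if the converse holds as well. Since the table restates the definition of satisfaction, induction on $\phi$ gives:

**Lemma 3.** *If all conditions $t(x)$, $f(x)$ used by $t(\phi)$ are complete (respectively, exact) for $H$, then so is $t(\phi)$. The same holds for $f(\phi)$.*

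For example, given $X\subseteq A$, put $t^X(x)=\bot$ and $f^X(x)=\top$ for $x\in X$, and $t^X(x)=\neg\neg x$ and $f^X(x)=\neg x$ otherwise. These are exact for $T\setminus X$. Hence $f^X(\phi)$ contains no unnegated atom, and

$$J\models f^X(\phi)\quad\text{iff}\quad\langle T\setminus X,T\rangle\not\models\phi.$$

This is essentially the external support formula of [9].

## 4 Main Construction

The idea is visible in $(*)$. Its first conjunct can be expressed, with a new atom $b$, by

$$p\leftarrow\neg\neg p\wedge b,\qquad q\vee b\leftarrow\neg\neg p,\qquad b\leftarrow p.$$

In an answer set, $b$ is a copy of $p$. In the minimality check, when $p$ is lost, $b$ reports the absence of $q$. Yet $p$ does not depend on $q$, and the only cycle joins $p$ to its own copy. We give every atom enough such copies to evaluate a whole formula on its own.

The translation has two steps: a function $\tau_0$ produces a pre-program, to which we then apply $\lambda$. The first step uses two kinds of new atoms, called *shadows*:

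- $a_\pi$, for each cell $\pi=\beta\to p$ with $p\in A$; and
- $b_{x,p}$, where $p\in A$, and $x$ is an atom of $A$ or of the form $a_\pi$.

In both cases, $p$ is the *owner* of the shadow.

For $p\in A$, let $t_p$ and $f_p$ be determined by $t_p(x)=x$ for all $x\in A$, by $f_p(p)=\top$, and by $f_p(x)=b_{x,p}$ for $x\ne p$. For the nodes $u$ of a skeleton, we define conditions $g_p(u)$ expressing that $u$ fails. For a cell $\pi=\beta\to h$, let

$$g_p(\pi)=\begin{cases}\neg\pi&\text{if $h$ is a constant,}\\ t_p(\beta)&\text{if $h=p$,}\\ \neg\pi\vee(\neg\neg h\wedge b_{a_\pi,p})&\text{if $h$ is another atom.}\end{cases}$$

For inner nodes, let $g_p(u\wedge v)=g_p(u)\vee g_p(v)$ and $g_p(u\vee v)=g_p(u)\wedge g_p(v)$.

The *alternatives* of an occurrence of a cell are obtained by taking, at each disjunction above it in the skeleton, the disjunct in which it does not lie.

**Definition 2.** For a formula $\phi$, the pre-program $\tau_0(\phi)$ contains the constraint

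$$\bot\leftarrow\neg\phi.\tag{1}$$

For each occurrence of a cell $\pi=\beta\to p$ with $p\in A$, having alternatives $u_1,\dots,u_k$, it contains

$$p\leftarrow\neg\neg p\wedge t_p(\beta)\wedge a_\pi,\tag{2}$$

$$p\leftarrow\neg\neg p\wedge t_p(\beta)\wedge\textstyle\bigwedge_{i=1}^k g_p(u_i).\tag{3}$$

For each atom $b_{x,p}$ in these rules, it contains

$$x\vee b_{x,p}\leftarrow\neg\neg p.\tag{4}$$

For each shadow $\ell$ in these rules, with owner $p$, it contains

$$\ell\leftarrow p.\tag{5}$$

We put $\tau_0(\Gamma)=\bigcup_{\phi\in\Gamma}\tau_0(\phi)$ and $\tau=\lambda\circ\tau_0$.

We now verify the hypotheses of Lemma 1. Call a node of the skeleton *broken* in $\langle H,T\rangle$ if $T$ satisfies it but $\langle H,T\rangle$ does not. If a cell $\beta\to h$ is broken, then $\langle H,T\rangle\models\beta$ and $h$ is a lost atom.

**Lemma 4.** *If $J=\langle N,M\rangle$ satisfies Rules (1)–(4) for $\phi$, then its restriction $\langle H,T\rangle$ to $A$ satisfies $\phi$.*

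*Proof.* For a lost atom $p$, Rule (4) makes each condition $f_p(x)$ used in the rules complete for $H$. The conditions $t_p(x)$ are trivially complete. So Lemma 3 and Rule (2) give, for every broken cell $\pi=\beta\to p$,

$$J\models t_p(\beta)\quad\text{and}\quad a_\pi\notin N.\tag{$\dagger$}$$

By (1), $T\models\phi$. Suppose that the root of the skeleton is broken. Every broken inner node has a broken child, and neither child of a broken disjunction is satisfied by $\langle H,T\rangle$. Descending from the root, we therefore reach a broken cell $\pi=\beta\to p$ none of whose alternatives is satisfied by $\langle H,T\rangle$.

We claim that $J\models g_p(u)$ for each node $u$ within these alternatives such that $\langle H,T\rangle\not\models u$. By induction, it suffices to consider a cell $u=\beta'\to h$.

- If $h$ is a constant, $u$ is not broken. So $T\not\models u$, and $J\models\neg u$.
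- If $h=p$, then $u$ is broken because $p\in T$, and $(\dagger)$ applies.
- If $h$ is another atom, either $T\not\models u$ or $u$ is broken. In the latter case, $h\in T$, and $a_u\notin N$ by $(\dagger)$. Then $b_{a_u,p}\in N$ by (4).

Hence $J$ satisfies the body of Rule (3) for $\pi$. This is impossible, as $p$ is lost. ∎

Next, we extend each HT-interpretation $\langle H,T\rangle$ over $A$ to the shadows occurring in $\tau_0(\Gamma)$. Let $T^+$ consist of $T$ and the shadows with owner in $T$. Let $H^+$ consist of $H$, the shadows with owner in $H$, and the following shadows with a lost owner:

- first, each $a_\pi$ such that $\langle H,T\rangle\models\pi$;
- then, each $b_{x,p}$ such that $x\notin H^+$.

**Lemma 5.** *If $\langle H,T\rangle\models\Gamma$, then $J=\langle H^+,T^+\rangle$ satisfies $\tau_0(\Gamma)$.*

*Proof.* Rules (1), (4), and (5) hold by construction. Owing to the conjunct $\neg\neg p$, Rules (2) and (3) can fail only if $p$ is lost and $J$ satisfies the body.

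So let $p$ be lost. Then $t_p$ and $f_p$ are exact for $H$ on atoms, and hence on all formulas. Thus, for a cell $\pi=\beta\to p$, $J\models t_p(\beta)$ implies $\langle H,T\rangle\not\models\pi$. In that case $a_\pi\notin H^+$, so (2) holds.

Furthermore, $J\models g_p(u)$ implies $\langle H,T\rangle\not\models u$. By induction, it again suffices to check cells. The only case not yet covered is $u=\beta'\to h$ with $J\models\neg\neg h\wedge b_{a_u,p}$. Here $h\in T$ and $a_u\notin H^+$, so $h$ is lost and $\langle H,T\rangle\not\models u$.

If $J$ satisfied the body of (3), then $\langle H,T\rangle$ would satisfy neither $\pi$ nor any of its alternatives. It would then satisfy no node on the path from $\pi$ to the root, contradicting $\langle H,T\rangle\models\phi$. ∎

**Lemma 6.** *For every theory $K$ over $A$, $\tau_0(\Gamma)\cup K$ is HCF iff $\Gamma\cup K$ is.*

*Proof.* The unnegated atoms in the bodies of Rules (2) and (3) with head $p$ are the shadows of $p$ and the members of $\mathit{pos}(\beta)$ for cells $\beta\to p$. Rules (1) and (4) contribute no edges. Hence the graph of $\tau_0(\Gamma)\cup K$ is that of $\Gamma\cup K$, with each shadow joined to its owner by one edge in each direction. The components on $A$ are unchanged, and each shadow lies in the component of its owner.

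The rivals of $\tau_0(\Gamma)$ are the pairs $x,b_{x,p}$ of Rule (4). In each such pair, $x$ is a rival of $p$ in $\Gamma$ by Case 2, or $x=a_\pi$ and the owner of $x$ is a rival of $p$ by Case 1. Conversely, each pair of rivals of $\Gamma$ gives rise to such a rule. The rivals contributed by $K$ are the same on both sides. ∎

Together, these lemmas yield our first main result.

**Theorem 1.** *The function $\tau$, from theories over $A$ to disjunctive programs, is polynomial, strongly faithful, and modular. If $\Gamma$ has size $s$ and at most $n\ge1$ atoms, then $\tau(\Gamma)$ has size $O(ns)$. Moreover, for every theory $K$ over $A$,*

1. *$M\mapsto M\cap A$ is a bijection from the answer sets of $\tau(\Gamma)\cup K$ to those of $\Gamma\cup K$; and*
2. *$\tau(\Gamma)\cup K$ is HCF iff $\Gamma\cup K$ is HCF.*

*Proof.* For $\tau_0(\Gamma)$, hypotheses (i), (ii), and (iii) of Lemma 1 follow from Lemma 4, Lemma 5, and Rule (5), respectively. Both items then follow with Lemmas 2 and 6. Modularity is immediate, and all formulas involved can be written out in polynomial time.

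For the size bound, fix $\phi$ of size $m$ and an atom $p$. The antecedents of the cells share their initial segments, so the skeleton has $O(m)$ distinct subformulas. Each contributes $O(1)$ distinct subformulas to the conditions $t_p$, $f_p$, and $g_p$. Bracket the conjunctions over alternatives from the root downwards, so that they too share initial segments. The rules for $p$ then have weight $O(m)$. Summing over $p$ and $\phi$ gives weight $O(ns)$, and Lemma 2 applies. ∎

Since HCF disjunctive programs can be shifted into normal programs with the same answer sets [3], we obtain an extension of the rewriting result of [14] to nested implications.

**Corollary 1.** *Every HCF theory has a faithful translation into a normal program of quadratic size, computable in polynomial time.*

The size remains quadratic under shifting because each head of $\tau(\Gamma)$ has at most two atoms.

## 5 Preserving Acyclicity

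The cycles which $\tau$ creates are all due to Rule (5), and Lemma 4 does not use that rule. If no untranslated context will be added, we may therefore derive the shadows of $p$ from the atoms on which $p$ depends, rather than from $p$ itself.

For $Z\subseteq A$, let $k(Z)=\bigwedge_{x\in Z}(x\vee\neg x)$. This is a classical tautology, and an HT-interpretation satisfies it iff no atom of $Z$ is lost. Let $D_\phi(p)$ be the union of the sets $\mathit{pos}(\beta)$ over all cells $\beta\to p$ of $\phi$.

**Definition 3.** Take a new atom $p^\circ$ for each $p\in A$. The pre-program $\tau_0'(\phi)$ results from $\tau_0(\phi)$ by replacing each Rule (5) by $\ell\leftarrow p^\circ$ and adding, for each atom $p$ of $\phi$,

$$p^\circ\leftarrow\neg\neg p\wedge f^{\{p\}}(\phi)\wedge k(D_\phi(p)),\tag{6}$$

$$\bot\leftarrow p\wedge\neg p^\circ.\tag{7}$$

We put $\tau_0'(\Gamma)=\bigcup_{\phi\in\Gamma}\tau_0'(\phi)$ and $\tau'=\lambda\circ\tau_0'$.

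**Theorem 2.** *The function $\tau'$ is PFM on the class of all theories and obeys the size bound of Theorem 1. It maps acyclic theories to acyclic programs, and HCF theories to HCF programs.*

*Proof.* Time, size, and modularity are as before. By Lemma 2, it suffices to consider $\tau_0'(\Gamma)$. Let $Q$ be this pre-program without the constraints (7). Call a model $T$ of $\Gamma$ *supported* if $\mathcal U_\Gamma(T)$ contains no singleton.

We show that Lemma 1 applies to $Q$ and each supported $T$. Extend $T^+$ by the atoms $p^\circ$ with $p\in T$, and $H^+$ by those with $p\in H$. Hypothesis (i) is Lemma 4. For (iii), each $p\in T$ has some $\phi\in\Gamma$ with $\langle T\setminus\{p\},T\rangle\not\models\phi$. So (6) yields $p^\circ$, which yields the shadows of $p$.

For (ii), let $\langle H,T\rangle\models\Gamma$. In view of Lemma 5, only (6) needs checking, and only for lost $p$. Suppose that its body is satisfied. Then no atom of $D_\phi(p)$ is lost, and some cell of $\phi$ is satisfied by $\langle H,T\rangle$ but not by $\langle T\setminus\{p\},T\rangle$. This cell is broken in the latter interpretation. So it has the form $\beta\to p$, and $t^{\{p\}}(\beta)$ holds. Put $X=T\setminus H$. We have $t^X(x)=t^{\{p\}}(x)$ for $x\in\mathit{pos}(\beta)$, and $f^{\{p\}}(x)$ implies $f^X(x)$ for all $x$. Thus $t^X(\beta)$ holds, i.e., $\langle H,T\rangle\models\beta$. As $p$ is lost, $\langle H,T\rangle$ does not satisfy the cell, a contradiction.

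The answer sets of $\tau_0'(\Gamma)$ are those of $Q$ which satisfy (7). If $T$ is an answer set of $\Gamma$, it is supported, and $T^+$ is such an answer set. Conversely, let $M$ be such an answer set and $T=M\cap A$. By (1), $T\models\Gamma$. Each $p\in T$ occurs in $\Gamma$, so $p^\circ\in M$ by (7). By minimality, $M$ satisfies the body of some Rule (6) for $p^\circ$. Hence $T$ is supported, and it is an answer set of $\Gamma$ by Lemma 1.

In the graph of $\tau_0'(\Gamma)$, the edges involving new atoms lead from $p$ to its shadows, from these to $p^\circ$, and from $p^\circ$ to the sets $D_\phi(p)$. So there is no cycle of new atoms, and each path between old atoms with new inner vertices parallels an edge of $\Gamma$. This preserves acyclicity and the components on $A$. A shadow can be entered only from its owner, so it lies in its owner's component or on no cycle. Head-cycle freeness is therefore preserved as in Lemma 6. ∎

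## 6 Limits of Strongly Faithful Translations

We now consider arbitrary strongly faithful translations, assuming neither modularity nor efficient computability. In this section, $A$ is finite. This does not weaken the lower bounds, since strong faithfulness over a larger alphabet implies strong faithfulness over the atoms of the input.

### 6.1 Unfounded Sets of a Translation

The following lemma is in essence contained in the characterisations of equivalence under projection in [1, 7]. We include a direct proof.

**Lemma 7.** *Let $P$ be a strongly faithful translation of $\Gamma$, and let $T\subseteq A$ be a model of $\Gamma$. Then $P$ has a model $M$ with $M\cap A=T$, consisting of atoms of $P$ or $A$, such that*

*(W1) $\mathcal U_\Gamma(T)=\{U\cap A\mid U\in\mathcal U_P(M)\}$; and*

*(W2) every nonempty member of $\mathcal U_P(M)$ meets $A$.*

*Proof.* For a family $F$ of subsets of $T$ with $\emptyset\in F$, let $K_F$ consist of

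- $\bot\leftarrow\neg x$ for $x\in T$, and $\bot\leftarrow x$ for $x\in A\setminus T$; and
- $\bigvee X\leftarrow\bigwedge(T\setminus X)$ for each $X\subseteq T$ with $X\notin F$.

Its only model over $A$ is $T$, and $\mathcal U_{K_F}(T)=F$.

Take $F=\{\emptyset\}\cup(2^T\setminus\mathcal U_\Gamma(T))$. Then $T$ is an answer set of $\Gamma\cup K_F$, so $P\cup K_F$ has an answer set $M$ with $M\cap A=T$. For nonempty $U\in\mathcal U_P(M)$, we get $U\cap A\notin F$. This proves (W2) and the inclusion $\supseteq$ of (W1).

Suppose that some nonempty $X\in\mathcal U_\Gamma(T)$ is not of the form $U\cap A$. Then $M$ is an answer set of $P\cup K_{\{\emptyset,X\}}$, whereas $T$ is not an answer set of $\Gamma\cup K_{\{\emptyset,X\}}$. This contradicts strong faithfulness. ∎

We call such an $M$ a *witness* for $T$.

Let $P$ be disjunctive and $M\models P$. A rule $r$ is *active* if $M$ satisfies its body. The set $h_M(r)$ of its head atoms in $M$ is then nonempty. A set $U\subseteq M$ is unfounded iff every active rule $r$ with $h_M(r)\subseteq U$ has a positive body atom in $U$. We need two familiar consequences (cf. [11]), for $U,V\in\mathcal U_P(M)$.

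**(U1)** *If no edge leaves the set $D$, then $U\cap D\in\mathcal U_P(M)$.* Indeed, an active rule with $h_M(r)\subseteq U\cap D$ has a positive body atom in $U$, and all its positive body atoms are in $D$.

**(U2)** *If $U\cup V\notin\mathcal U_P(M)$, there is an active rule $r$ such that $h_M(r)$ is contained in $U\cup V$ and meets both $U\setminus V$ and $V\setminus U$.* Indeed, some active rule with $h_M(r)\subseteq U\cup V$ has no positive body atom in $U\cup V$. So $h_M(r)$ is contained in neither $U$ nor $V$.

For instance, (W1) and (U2), applied to $T=\{p,q\}$, show that $p\vee q$ has no strongly faithful translation into a normal program.

### 6.2 Existence of Head-Cycle Free Translations

**Definition 4.** An ordered partition $(C_1,\dots,C_m)$ of $A$ is a *layering* of $\Gamma$ if, for every model $T\subseteq A$ of $\Gamma$ and every $j$,

$$X\in\mathcal U_\Gamma(T)\quad\text{implies}\quad X\cap C_{\le j}\in\mathcal U_\Gamma(T),$$

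where $C_{\le j}=C_1\cup\dots\cup C_j$. It is a *Horn layering* if, in addition, for all such $T$ and $j$, the members of $\mathcal U_\Gamma(T)$ contained in $C_j$ are closed under union.

This notion depends only on the HT-models of $\Gamma$. For a single layer, it is the closure under here-intersection by which Eiter, Fink, Tompits, and Woltran [5] characterise strong equivalence to a normal program.

**Lemma 8.** *Let the disjunctive program $P$ be a strongly faithful translation of $\Gamma$. Let $S_1,\dots,S_k$ be its components, with all atoms of $A$ counted as vertices, numbered so that no edge leads to a higher index. Then:*

1. *the nonempty sets $S_i\cap A$ form a layering of $\Gamma$;*
2. *if $M$ is a witness for $T$, each $X\in\mathcal U_\Gamma(T)$ with $X\subseteq S_i$ equals $U\cap A$ for some $U\in\mathcal U_P(M)$ with $U\subseteq S_i$; and*
3. *if $P$ is HCF, the layering is Horn.*

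*Proof.* No edge leaves $S_{\le i}$, so Item 1 follows from (W1) and (U1).

For Item 2, take $U'\in\mathcal U_P(M)$ with $U'\cap A=X$. The set $U'\cap S_{<i}$ is unfounded by (U1) and avoids $A$, so it is empty by (W2). Thus $U=U'\cap S_{\le i}$ is as required.

For Item 3, represent two sets as in Item 2 by $U,V\subseteq S_i$. If $U\cup V$ were not unfounded, (U2) would give two head atoms of one rule in $S_i$. Now apply (W1). ∎

**Theorem 3.** *A theory $\Gamma$ over a finite alphabet $A$ has a strongly faithful translation into an HCF disjunctive program iff it has a Horn layering. If $\Gamma$ has size $s$, $A$ has $n\ge1$ atoms, and the layers of some Horn layering have at most $w$ atoms each, then there is such a translation of size $O(3^w n(s+n))$.*

*Proof.* Necessity is Lemma 8. For sufficiency, let $(C_1,\dots,C_m)$ be a Horn layering and $\phi=\bigwedge\Gamma$. For each $j$, take new atoms $c_j$ and $d_{x,j}$, where $x\in C_{\le j}$. Put $t_j(x)=x$ and $f_j(x)=d_{x,j}$ for $x\in C_{\le j}$, and $t_j(x)=\neg\neg x$ and $f_j(x)=\neg x$ otherwise.

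Let $P$ consist of $\bot\leftarrow\neg\phi$ and the following rules, for all $j$, all $p\in C_j$, and all $Y\subseteq C_j\setminus\{p\}$:

$$c_j\leftarrow k(C_j),\qquad x\vee c_j\leftarrow\neg\neg x\quad(x\in C_{<j}),\tag{8}$$

$$d_{x,j}\leftarrow k(C_{<j}),\qquad x\vee d_{x,j}\leftarrow\top\quad(x\in C_{\le j}),\tag{9}$$

$$p\leftarrow\neg\neg p\wedge c_j\wedge f_j(\phi),\tag{10}$$

$$p\leftarrow\neg\neg p\wedge k(C_{<j})\wedge\bigwedge Y\wedge\bigwedge_{Z:\ p\in Z\subseteq C_j\setminus Y}f^Z(\phi).\tag{11}$$

Arrange the atoms in blocks: for $j=1,\dots,m$ in turn, first the singletons $\{d_{x,j}\}$, then $C_j\cup\{c_j\}$. No edge leads to a later block, and the two atoms of each disjunctive head lie in different blocks. So $P$ is HCF.

We apply Lemma 1, letting $T^+$ consist of $T$ and all new atoms. Hypothesis (iii) holds because the conditions $k(\cdot)$ are tautologies.

For (ii), let $X=T\setminus H\in\mathcal U_\Gamma(T)$. Form $N$ from $H$ by adding

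- $c_j$ iff $X\cap C_j=\emptyset$ or $X\cap C_{<j}\ne\emptyset$; and
- $d_{x,j}$ iff $X\cap C_{<j}=\emptyset$ or $x\notin H$.

The constraint and Rules (8) and (9) hold in $\langle N,T^+\rangle$. Rules (10) and (11) need checking only for $p\in X$. If $c_j\in N$, then $X$ meets $C_{<j}$, so $f_j(\phi)$ is exact for $T\setminus(X\cap C_{\le j})$. Since $X\cap C_{\le j}$ is unfounded, the body of (10) fails. If $k(C_{<j})$ and $\bigwedge Y$ hold, then $Z=X\cap C_{\le j}$ satisfies $p\in Z\subseteq C_j\setminus Y$. Since $Z$ is unfounded, the body of (11) fails.

For (i), let $J=\langle N,M\rangle\models P$ have restriction $\langle H,T\rangle$. Then $T\models\phi$, and we may assume that $X=T\setminus H$ is nonempty. Let $j$ be the largest index such that $X$ meets $C_j$.

If $X$ also meets $C_{<j}$, then $c_j\in N$ by (8), so $J\not\models f_j(\phi)$ by (10). By (9) and the choice of $j$, $f_j(\phi)$ is complete for $H$. Hence $\langle H,T\rangle\models\phi$.

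Otherwise, $X\subseteq C_j$. For each $p\in X$, Rule (11) with $Y=H\cap C_j$ yields a set $Z_p$ with $p\in Z_p\subseteq C_j\setminus H$ and $Z_p\cap T\in\mathcal U_\Gamma(T)$. The union of the sets $Z_p\cap T$ is $X$, so $X\in\mathcal U_\Gamma(T)$ by the Horn property.

Rules (8)–(10) have weight $O(s+n)$ per layer, and the conditions $f^Z(\phi)$ contribute $O(2^w s)$ per layer. The remaining parts of (11) contribute $O(3^w)$ per atom $p$. Hence $\lambda(P)$ is the required translation. ∎

**Example 1.** Let $\Delta=\{p\vee q\leftarrow r,\ r\leftarrow p,\ r\leftarrow q\}$, the definition of a disjunction used by $\sigma$. We have $\mathcal U_\Delta(\{p,r\})=\{\emptyset,\{p,r\}\}$, so every layering puts $p$ and $r$ in one layer. The same holds for $q$ and $r$. At $T=\{p,q,r\}$, the sets $\{p\}$ and $\{q\}$ are unfounded, but their union is not. Hence $\Delta$ has no strongly faithful HCF translation.

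**Example 2.** Add $\bot\leftarrow\neg p$ and $\bot\leftarrow\neg q$ to $\Delta$. The only model is now $T=\{p,q,r\}$, with unfounded sets $\emptyset$, $\{p\}$, $\{q\}$, and $T$. So $(\{p\},\{q,r\})$ is a Horn layering, and a strongly faithful HCF translation exists.

However, it needs new atoms. By (U2), a translation without them has an active rule with head $p\vee q$. We may take its positive body to avoid $p$ and $q$, and this body contains $r$ because $T$ is unfounded. By (U1) with $U=T$, every set which no edge leaves is unfounded. Edges leave both $\{p\}$ and $\{q\}$, so the graph is strongly connected and there is a head cycle. Thus new atoms increase the expressive power of HCF programs.

### 6.3 Size of Translations

Let $\Pi_n$ be the following program over $A=\{e,x_1,\dots,x_{2n}\}$:

$$e\vee(x_1\wedge x_3\wedge\dots\wedge x_{2n-1})\vee(x_2\wedge x_4\wedge\dots\wedge x_{2n})\leftarrow\top,$$

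$$x_{i+1}\leftarrow x_i\wedge e\qquad(1\le i<2n).$$

It is acyclic, negation-free, and of size $O(n)$.

**Theorem 4.** *Every strongly faithful translation of $\Pi_n$ into an HCF disjunctive program has at least $n^2$ rules with two or more head atoms.*

*Proof.* Let $P$ be such a translation, and consider the Horn layering given by Lemma 8.

At the model $A$, the set $\{x_1,\dots,x_{i+1}\}$ is unfounded, but none of its subsets containing $x_{i+1}$ and omitting $x_i$ is. So the layer of $x_{i+1}$ does not precede that of $x_i$.

At the model $T=A\setminus\{e\}$, a set is unfounded iff all its indices have the same parity. By the Horn property, $x_i$ and $x_{i+1}$ lie in different layers. Hence the layers of $x_1,\dots,x_{2n}$ strictly increase, and these atoms lie in pairwise different components of $P$.

Let $M$ be a witness for $T$. By Lemma 8, there are pairwise disjoint sets $U_i\in\mathcal U_P(M)$ with $U_i\cap A=\{x_i\}$. For $i$ odd and $j$ even, $U_i\cup U_j$ is not unfounded, by (W1). By (U2), there is a rule $r$ such that $h_M(r)$ lies in $U_i\cup U_j$ and meets both sets. The $n^2$ pairs $(i,j)$ give distinct rules. ∎

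We turn to positive cycles. Let $\phi$ be built from atoms by $\wedge$ and $\vee$. A set $X\subseteq A$ is a *cut* of $\phi$ if $A\setminus X\not\models\phi$. The facts $\bigvee X$, for the minimal cuts $X$, form a program HT-equivalent to $\phi$. It is the result of applying distributivity, as in [13], and deleting subsumed rules. Without cycles, new atoms cannot save even one of these rules.

**Theorem 5.** *Let $\phi$ be built from atoms by $\wedge$ and $\vee$, and let the disjunctive program $P$ be a strongly faithful translation of the fact $\phi$. Then $P$ has at least as many rules as there are minimal cuts of $\phi$ none of whose atoms lies on a cycle of $P$. In particular, the least number of rules of an acyclic strongly faithful translation is exactly the number of minimal cuts.*

*Proof.* The members of $\mathcal U_{\{\phi\}}(A)$ are the subsets of $A$ which are not cuts. Let $M$ be a witness for $A$, and let $X$ be a minimal cut with no atom on a cycle. By (W1), $X\notin\mathcal U_P(M)$. So some active rule $r$ has $h_M(r)\subseteq X$. It suffices to show that $h_M(r)=X$, since different cuts then give different rules.

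Otherwise, $h_M(r)$ is not a cut, and (W1) gives $U\in\mathcal U_P(M)$ with $U\cap A=h_M(r)$. Then $r$ has a positive body atom $y\in U$. Let $D$ be the set of atoms reachable from $y$, including $y$. The set $U\cap D$ is nonempty, and unfounded by (U1). By (W2), it contains an atom $p\in U\cap A=h_M(r)$. Now $r$ gives an edge from $p$ to $y$, and $p$ is reachable from $y$. So $p\in X$ lies on a cycle, a contradiction. ∎

**Corollary 2.** *For acyclic nested programs of size at most $s$, the worst-case size of a smallest strongly faithful translation is $\Theta(s^2)$ into HCF disjunctive programs, and $2^{\Theta(s)}$ into acyclic disjunctive programs. Among the functions from nested to disjunctive programs which preserve acyclicity, over an infinite alphabet, there is a PFM-function but no PSM-function.*

*Proof.* The first bound follows from Theorems 1 and 4. The fact $(p_1\wedge q_1)\vee\dots\vee(p_n\wedge q_n)$ has $2^n$ minimal cuts, so Theorem 5 gives the exponential lower bound.

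For the matching upper bound, distribute each head into clauses, treating negations as units, and write one rule per clause. Move each disjunct $\neg\chi$ into the body as $\neg\neg\chi$, and simplify constants in heads. These steps preserve HT-models and add no edges. Then apply $\lambda$. The last claim follows from the lower bound and Theorem 2. ∎

We conclude with a remark on how widespread the cycles must be. Majority has $\wedge,\vee$-formulas of polynomial size [18], and hence so does every nonconstant function of the form "at least $k$ of $n$ atoms are true". Take such a formula saying that fewer than $t=\lceil\sqrt n\,\rceil$ of $n$ atoms are false. Its minimal cuts are the sets of $t$ atoms, and $\binom{2t}{t}\ge2^t$. By Theorem 5, every strongly faithful disjunctive translation with fewer than $2^t$ rules places more than $n-2t$ of the original atoms on cycles, although the input is a single negation-free fact.

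## 7 Conclusion

We have shown that the head cycles introduced by labelling can be avoided, modularly and for arbitrary propositional theories, and that the worst-case cost of doing so under strong faithfulness is exactly quadratic. Positive cycles are different: a strongly faithful translation which avoids them can need exponential size. So the failure of the polarity-based encoding observed in [16] is shared by every polynomial, strongly faithful attempt to preserve acyclicity. A merely faithful modular translation is not subject to this obstacle, which separates the two notions of faithfulness exponentially. Horn layerings describe exactly when a strongly faithful head-cycle free translation exists.

We leave two questions open. One is whether the quadratic bound can be lowered if the target is the larger class of head-elementary-loop-free programs [10]. The other is whether a PFM-function on all nested programs can preserve acyclicity in subquadratic size.
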